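\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\FALC}{\ensuremath{\mathrm{LE}\text{-}\mathcal{FALC}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Sub}{\mathsf{S}}
\newcommand{\VV}{\mathcal{V}}

\title{Fuzzy Lattice-based Description Logic\\ with a Bounded Number of Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \FALC{} of Ding and Manoorkar is interpreted on formal contexts whose entries lie in a Heyting algebra. We ask how far a richer algebra of truth degrees can make up for a shortage of objects. To this end, we fix the number $k$ of objects and leave the features and the Heyting algebra free. An inclusion between role-free concepts that fails in some lattice already fails with $\delta+1$ objects, where $\delta$ is the nesting depth of joins on its left-hand side. This bound is attained for every $\delta$, so the concept lattices with $k$ objects generate a strictly increasing chain of lattice varieties. For assertions with threshold $1$ and a fixed finite set of roles, consistency with general TBoxes is PSPACE-complete for every $k\geq2$. For role-free ABoxes with such assertions and no TBox, it is NP-complete for $k=2$ and PSPACE-complete for every $k\geq3$.
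\end{abstract}

\section{Introduction}

Formal Concept Analysis extracts a lattice of concepts from a table of objects and features. In its fuzzy version \cite{Bel99,Pol97}, the entries of the table are truth degrees. Many-valued LE-logic adds modal operators to the resulting lattices, which need not be distributive \cite{CPRTW}.

In \cite{DM}, Ding and Manoorkar introduced the corresponding description logic \FALC, extending the crisp logic of \cite{BDGMPP}. Its degrees come from an arbitrary complete and completely distributive Heyting algebra $\HH$. Their tableaux algorithm decides ABox consistency in polynomial time and builds a model of polynomial size. This model spends a new object on every concept in the input, and makes little use of $\HH$: if all thresholds in the input are $1$, it is crisp.

It is well known that degrees can be exchanged for objects, since a fuzzy concept lattice on a set $A$ is isomorphic to a crisp one on $A\times\HH$ \cite{Bel01,Pol97}. In this paper, we ask about the opposite exchange. \emph{If the Heyting algebra may be chosen freely, how few objects does a model need?} In particular, does some constant number suffice to refute every invalid concept inclusion?

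For role-free concepts, the answer is that degrees can pay for the width of joins but not for their nesting. If $C\leq D$ fails in some lattice and joins are nested at most $\delta$ deep in $C$, then $\delta+1$ objects suffice. For every $\delta$, some such inequality needs $\delta+1$ objects, whatever the algebra (Theorem~\ref{thm:depth}).

We then determine how hard it is to decide whether $k$ objects suffice for a given knowledge base. We use assertions with threshold $1$, which make sense in every algebra, and a fixed finite set of roles. Theorems~\ref{thm:upper}--\ref{thm:two} give the following picture.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $k=2$ & each $k\geq3$\\
\hline
role-free ABox & NP-complete & PSPACE-complete\\
role-free ABox and acyclic TBox & PSPACE-complete & PSPACE-complete\\
ABox with one $\Box$-role & PSPACE-complete & PSPACE-complete\\
ABox and general TBox, with roles & PSPACE-complete & PSPACE-complete\\
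\hline
\end{tabular}
\end{center}
The same bounds hold over one fixed algebra of the kind used in \cite{DM} (Remark~\ref{rem:one}). Over that algebra, asking for a model with three objects turns a polynomial-time problem into a PSPACE-complete one.

Reasoning over a fixed domain was studied for classical description logics in \cite{GRS}. There the domain determines a finite algebra of concepts, which is no longer so here (Example~\ref{ex:infinite}). Checking lattice identities takes polynomial time for all lattices and is coNP-complete for distributive ones \cite{HRB}. These turn out to be the two ends of our hierarchy. Our main tool is a variant of Whitman's calculus \cite{Whi} in which objects must be reused. The use of nested terms to control chains of join dependencies goes back to Nation \cite{Nat}; see also \cite{SW}. The simulation of quantifiers by growing Kripke worlds is familiar from the PSPACE-hardness of intuitionistic logic \cite{Sta}. Our role-free language has no implication, however, so the simulation has to be driven by the shortage of objects. We are not aware of earlier work on the question considered here.

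\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} recalls the semantics and the known results we use. Section~\ref{sec:bounded} defines the bounded problem and gives an example. Section~\ref{sec:calculus} presents the calculus, and Section~\ref{sec:sc} proves it sound and complete. Section~\ref{sec:depth} counts the objects needed in a countermodel, and Section~\ref{sec:complexity} proves the complexity bounds. Section~\ref{sec:conclusion} concludes. One reduction is given in the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall the definitions of \cite{CPRTW,DM}, phrased in terms of extents.

\subsection{Many-valued formal contexts}

Let $\HH$ be a complete Heyting algebra. An \emph{$\HH$-valued formal context} $(A,X,I)$ consists of non-empty sets of objects and features and a map $I\colon A\times X\to\HH$. Its \emph{columns} are the maps $I_x=I(\cdot,x)\in\HH^A$. For $f,g\in\HH^A$, put
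\[
\Sub(f,g)=\bigwedge_{a\in A}\bigl(f(a)\to g(a)\bigr),
\qquad\text{so that}\qquad
\alpha\leq\Sub(f,g)\iff f\leq\alpha\to g .
\]
The \emph{extents} form the least subset of $\HH^A$ that contains the columns and is closed under arbitrary meets and under the maps $f\mapsto\alpha\to f$. In particular, adding an extent as a new column creates no new extents. The \emph{intents} are the maps $x\mapsto\Sub(f,I_x)$ with $f\in\HH^A$. An extent $f$ is determined by its intent:
\begin{equation}\label{eq:extent}
f=\bigwedge_{x\in X}\bigl(\Sub(f,I_x)\to I_x\bigr).
\end{equation}
We identify the \emph{concept lattice} with the lattice of extents. Meets are pointwise, and the join $f\vee g$ is the least extent above $f$ and $g$. If $z$ is an extent, then so is every $\alpha\to z$, and hence
\begin{equation}\label{eq:join}
\Sub(f\vee g,z)=\Sub(f,z)\wedge\Sub(g,z).
\end{equation}

An \emph{enriched} context also has relations $R_\Box\colon A\times X\to\HH$ and $R_\Diamond\colon X\times A\to\HH$. We write $R(a,x)$ for either $R_\Box(a,x)$ or $R_\Diamond(x,a)$. These relations must be \emph{$I$-compatible}, which amounts to saying that every $R(\cdot,x)$ is an extent and every $R(a,\cdot)$ is an intent.

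\subsection{Description logic \FALC}

Fix a finite set of $\Box$-roles and $\Diamond$-roles. \emph{Concepts} are built from primitive concepts by $\wedge$, $\vee$ and one operator $\Box$ or $\Diamond$ for each role. A concept or knowledge base is \emph{role-free} if it mentions none of these roles; the incidence relation $I$ is allowed. Meets and joins may have any finite number of arguments, and a meet or join of one concept is that concept. An expression such as $e\vee\bigvee_iC_i$ denotes a single join with disjuncts $e,C_1,C_2,\dots$

An \emph{interpretation} consists of an enriched context and maps sending object names to objects, feature names to features, and primitive concepts to extents. The extent $\val C$ of a concept is computed with the lattice operations and the clauses
\[
\val{\Box C}(a)=\bigwedge_{x\in X}\bigl(\Sub(\val C,I_x)\to R(a,x)\bigr),
\qquad
\Sub(\val{\Diamond C},I_x)=\Sub(\val C,R(\cdot,x)).
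\]
The \emph{ABox terms} are $a:C$, with value $\val C(a)$; $y::C$, with value $\Sub(\val C,I_y)$; and $I(a,y)$ and $R(a,y)$. The assertions of \cite{DM} are $\alpha\leq t$ and $\alpha\not\leq t$, for a term $t$ and a threshold $\alpha\in\HH$. \emph{In this paper all thresholds are $1$.} An ABox is a finite set of assertions, a TBox is a finite set of axioms $C\equiv D$, and a knowledge base consists of one of each. A TBox is \emph{acyclic} if it consists of non-circular definitions of distinct primitive concepts. Concepts in the input are written as trees.

\subsection{Intuitionistic logic and quantified formulas}\label{ssec:known}

Provability in intuitionistic propositional logic is in PSPACE \cite{Sta}. By the finite model property of that logic, if $\Phi\to\psi$ is unprovable, then some valuation in a finite Heyting algebra has $\Phi=1$ and $\psi\neq1$.

It is PSPACE-complete to decide the truth of $\forall p_1\exists q_1\cdots\forall p_n\exists q_n\,\varphi$, where $\varphi$ is a non-empty conjunction of non-empty clauses \cite{SM}. We view this as a game. In round $j$, player $\forall$ picks a value $\varepsilon\in\{0,1\}$ for $p_j$, and player $\exists$ answers with a value $\eta$ for $q_j$. We record these moves by primitive concepts $p_j^\varepsilon$ and $q_j^\eta$, and identify a \emph{play} of $j$ rounds with the set of its $2j$ records. For a clause $\kappa$, let $V_\kappa$ be the meet of the records that falsify its literals. Thus $\exists$ loses a complete play exactly when it contains all conjuncts of some $V_\kappa$.

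\section{\FALC{} with a bounded number of objects}\label{sec:bounded}

\begin{definition}
A knowledge base is \emph{$k$-consistent} if it has a model with $k$ objects over some complete Heyting algebra. We write $\VV_k$ for the variety of lattices generated by the concept lattices of all such contexts with $k$ objects.
\end{definition}

Duplicating an object, with its entries in all relations, changes neither the concept lattice nor the value of any term. Hence ``$k$ objects'' may be read as ``at most $k$ objects'', and $\VV_k\subseteq\VV_{k+1}$.

\begin{remark}\label{rem:one}
Let $\HH_\infty$ be the product of all finite Heyting algebras, one from each isomorphism class. It is complete and completely distributive, as required in \cite{DM}. A model over one factor becomes a model over $\HH_\infty$ if all values are set to $1$ in the other coordinates. By Theorem~\ref{thm:upper} below, finite algebras suffice for $k$-consistency. So a knowledge base is $k$-consistent if and only if it has an $\HH_\infty$-valued model with $k$ objects.
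\end{remark}

The following example shows that even $\VV_2$ is not locally finite.

\begin{example}\label{ex:infinite}
Let $\HH$ consist of the four-element Boolean algebra $\{0,\lambda,\mu,c_0\}$ with a chain $c_0<c_1<\dots<c_\infty=1$ on top. Let $M\subseteq\HH^2$ consist of $(1,1)$, all $(c_n,0)$, the $(c_n,\lambda)$ with $n$ odd or $\infty$, and the $(c_n,\mu)$ with $n$ even or $\infty$. This set is closed under meets. The map $c_m\to(\cdot)$ either fixes an element of $M$ or raises its first coordinate to $1$. For $\alpha\in\{0,\lambda,\mu\}$, the map $\alpha\to(\cdot)$ sends $M$ into $\{(1,1),(1,\lambda),(1,\mu)\}$. Hence $M$ is the concept lattice of the two-object context whose columns are the members of $M$.

Put $f=(1,0)$, $g=(c_1,\lambda)$ and $h=(c_0,\mu)$. Then $f\wedge h=(c_0,0)$. Joining $(c_n,0)$ with $g$ for even $n$, or with $h$ for odd $n$, and then meeting with $f$ gives $(c_{n+1},0)$. So three concepts generate an infinite sublattice.
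\end{example}

\section{A calculus for $k$ objects}\label{sec:calculus}

In this section and the next two, all concepts are role-free. Fix a set $A$ of $k$ objects. A \emph{state} $\Gamma$ assigns to each $a\in A$ a finite set $\Gamma_a$ of concepts that contains the conjuncts of every meet in it. We say that $a$ \emph{holds} the members of $\Gamma_a$. States are ordered by componentwise inclusion, $\emptyset$ is the least state, and $\Gamma+b{:}C$ is the least extension of $\Gamma$ in which $b$ holds $C$. The rules are as follows.
\[
\frac{p\in\Gamma_a\text{ primitive}}{\Gamma\vdash a:p}\;(\mathrm{Ax})
\qquad
\frac{\Gamma\vdash a:D_i\ \text{ for all }i}{\Gamma\vdash a:\bigwedge_iD_i}\;(\wedge)
\qquad
\frac{\Gamma\vdash a:D_i\ \text{ for some }i}{\Gamma\vdash a:\bigvee_iD_i}\;(\vee_R)
\]
\[
\frac{\bigvee_iC_i\in\Gamma_a\qquad\quad \Gamma+b{:}C_i\vdash b:D\ \text{ for all $i$ and all }b\in A}{\Gamma\vdash a:D}\;(\vee_L)
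\]
Whitman's rule would test each disjunct $C_i$ on a fresh object. The rule $(\vee_L)$ tests it on each of the $k$ available objects, and these keep what they already hold.

By induction on derivations, enlarging the state preserves derivability; we call this \emph{weakening}. We often read the rules backwards. Suppose that $\Gamma\nvdash a:D$. Then:
\begin{itemize}
\item[$(\dagger)$] every join held by $a$ has a disjunct $C$ such that $\Gamma+b{:}C\nvdash b:D$ for some $b$;
\item[$(\ddagger)$] if $a$ holds a primitive concept $d$ and $d\wedge E$ is a disjunct of $D$, then $\Gamma\nvdash a:E$.
\end{itemize}

We identify a Boolean valuation with the set of primitive concepts it makes true. We write $\Gamma_a\models D$ for classical consequence, and $U_p$ for the valuation that makes only $p$ false.

\begin{lemma}\label{lem:bool}
If $\Gamma\vdash a:D$, then $\Gamma_a\models D$. The converse holds when $D$ is primitive.
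\end{lemma}
\begin{proof}
The first claim follows by induction on derivations, using the premises of $(\vee_L)$ with $b=a$. If $\Gamma_a\models p$, then $U_p$ falsifies some $C\in\Gamma_a$. We derive $\Gamma\vdash a:p$ by induction on $C$, for all $\Gamma$ and $a$. If $C$ is primitive, then $C=p$. If $C$ is a meet, one of its conjuncts is false and is held by $a$. If $C$ is a join, all its disjuncts are false, and the induction hypothesis gives all premises of $(\vee_L)$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $D$ be a join and $O\subseteq A$. Suppose that, for every $a\in O$,
\begin{enumerate}
\item[(i)] $\Gamma\nvdash a:E$ for each disjunct $E$ of $D$;
\item[(ii)] each join in $\Gamma_a$ has a disjunct $C$ such that $C\in\Gamma_b$ for some $b\in O$, or $\Gamma+b{:}C\nvdash b:D$ for some $b\in A$.
\end{enumerate}
Then $\Gamma\nvdash a:D$ for every $a\in O$.
\end{lemma}
\begin{proof}
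Otherwise, take a derivation of least height among those of sequents $\Gamma\vdash a:D$ with $a\in O$. By (i), it ends with $(\vee_L)$. By (ii), one of the premises is underivable or has the form $\Gamma\vdash b:D$ with $b\in O$. Both cases are impossible.
\end{proof}

\section{Soundness and completeness of the calculus}\label{sec:sc}

For an interpretation with object set $A$, let $\val\Gamma$ be the meet of all $\val C(a)$ with $a\in A$ and $C\in\Gamma_a$.

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\vdash a:D$, then $\val\Gamma\leq\val D(a)$ in every interpretation with object set $A$.
\end{theorem}
\begin{proof}
We use induction on derivations; only $(\vee_L)$ needs an argument. Its premises give $\val\Gamma\wedge\val{C_i}(b)\leq\val D(b)$ for all $i$ and $b$. By \eqref{eq:join}, $\val\Gamma\leq\Sub(\val{\bigvee_iC_i},\val D)$. Since also $\val\Gamma\leq\val{\bigvee_iC_i}(a)$, we get $\val\Gamma\leq\val D(a)$.
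\end{proof}

For the converse, let $\Sigma$ be a finite non-empty set of concepts closed under subconcepts, and let $\Gamma$ be a state over $\Sigma$. Let $W$ be the poset of states over $\Sigma$ that extend $\Gamma$, and let $\HH$ be the Heyting algebra of its up-sets. The \emph{canonical interpretation} has objects $A$, features $\Sigma$, and
\[
I(a,D)=\{\Delta\in W\mid \Delta\vdash a:D\},\qquad \val p=I_p\ \text{ for primitive }p\in\Sigma .
\]
The sets $I(a,D)$ are up-sets by weakening.

\begin{theorem}[Completeness]\label{thm:complete}
In the canonical interpretation, for all $C\in\Sigma$, $\Delta\in W$ and $a\in A$,
\[
C\in\Delta_a\ \Longrightarrow\ \Delta\in\val C(a)\ \Longrightarrow\ \Delta\vdash a:C .
\]
In particular $\val\Gamma=1$, and $\val D(a)\neq1$ whenever $D\in\Sigma$ and $\Gamma\nvdash a:D$.
\end{theorem}
\begin{proof}
We prove both implications by induction on $C$. The second says that $\val C\leq I_C$. For meets it follows from $(\wedge)$. For joins it follows from $(\vee_R)$, because $I_C$ is an extent.

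The first implication follows from (Ax) for primitive concepts, and from the definition of a state for meets. Let $C=\bigvee_iC_i\in\Delta_a$. Take $D\in\Sigma$ and $\Delta'\supseteq\Delta$ with $\Delta'\in\Sub(\val C,I_D)$. For all $b$ and $i$, the state $\Delta'+b{:}C_i$ extends $\Delta'$ and lies in $\val{C_i}(b)\subseteq\val C(b)$, so it lies in $I_D(b)$. By $(\vee_L)$, $\Delta'\in I_D(a)$. Now \eqref{eq:extent} gives $\Delta\in\val C(a)$.
\end{proof}

By the two theorems, a meet is derivable only if all its conjuncts are. We use this without further mention. Since the calculus is symmetric in the objects, we also obtain the following.

\begin{corollary}\label{cor:equiv}
The following are equivalent: $\emptyset+a{:}C\nvdash a:D$; the inequality $C\leq D$ fails in $\VV_k$; the ABox $\{1\leq a:C,\ 1\not\leq a:D\}$ is $k$-consistent.
\end{corollary}

\section{The number of objects in a countermodel}\label{sec:depth}

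The \emph{join depth} of a concept is defined by $\delta(p)=0$, $\delta(\bigwedge_iC_i)=\max_i\delta(C_i)$ and $\delta(\bigvee_iC_i)=1+\max_i\delta(C_i)$.

\begin{theorem}\label{thm:depth}
Let $C$ and $D$ range over role-free concepts.
\begin{enumerate}
\item If $C\leq D$ fails in some lattice, then it fails in $\VV_{\delta(C)+1}$.
\item For every $k\geq1$, some inequality $C\leq D$ with $\delta(C)=k$ holds in $\VV_k$ but fails in a finite lattice.
\end{enumerate}
Hence $\VV_1\subsetneq\VV_2\subsetneq\cdots$, and these varieties together generate the variety of all lattices.
\end{theorem}
\begin{proof}
1. Take $\delta(C)+1$ objects. Call a sequent $\Gamma\vdash a:E$ \emph{good} if $\Gamma_a\neq\emptyset$, the inequality $\bigwedge\Gamma_a\leq E$ fails in some lattice, and at least $\max\{\delta(F)\mid F\in\Gamma_a\}$ objects hold nothing. The sequent $\emptyset+a{:}C\vdash a:D$ is good, and no axiom is good. It suffices to show that every inference with a good conclusion has a good premise.

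This is clear for $(\wedge)$ and $(\vee_R)$. Consider $(\vee_L)$ applied to a join $J\in\Gamma_a$. As $J\leq E$ fails in some lattice, so does $F\leq E$ for some disjunct $F$ of $J$. As $\delta(J)\geq1$, some object $b$ holds nothing. As $\delta(F)<\delta(J)$, the premise $\Gamma+b{:}F\vdash b:E$ is good.

2. Take primitive concepts $d_0,\dots,d_k,e_1,\dots,e_k$, and define
\begin{align*}
P_k&=d_k, & P_i&=d_i\wedge(e_{i+1}\vee P_{i+1}) &&(0\leq i<k),\\
Q_k&=e_k\vee\bigvee_{s<t}(d_s\wedge d_t), & Q_i&=e_i\vee\bigvee_{s<t}(d_s\wedge d_t)\vee(d_i\wedge Q_{i+1}) &&(1\leq i<k).
\end{align*}
Then $\delta(P_0)=k$. Suppose that $P_0\leq Q_1$ fails in $\VV_k$, so that $\Gamma^0\nvdash a_0:Q_1$ for $\Gamma^0=\emptyset+a_0{:}P_0$. Apply $(\dagger)$ to $e_i\vee P_i$ for $i=1,\dots,k$ in turn, passing from $Q_i$ to $Q_{i+1}$ by $(\ddagger)$. The disjunct chosen is never $e_i$, since $e_i$ is a disjunct of $Q_i$. We obtain objects $a_i$ and states $\Gamma^i=\Gamma^{i-1}+a_i{:}P_i$ with $\Gamma^i\nvdash a_i:Q_i$. If $a_s=a_t$ with $s<t$, this object holds $d_s$ and $d_t$ in $\Gamma^t$, so $\Gamma^t\vdash a_t:Q_t$. Hence $a_0,\dots,a_k$ are distinct, which is impossible with $k$ objects.

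Now take the lattice of those subsets of $\{u_0,\dots,u_k,v_1,\dots,v_k\}$ that contain $u_{i-1}$ whenever they contain $u_i$ and $v_i$. Put $d_i=\{u_i\}$ and $e_i=\{v_i\}$. By downward induction, $P_i=\{u_i\}$ and $Q_i=\{v_i\}$. So $P_0\not\leq Q_1$.
\end{proof}

For $k=1$, the law in part 2 reads $d_0\wedge(e_1\vee d_1)\leq e_1\vee(d_0\wedge d_1)$. This is equivalent to distributivity, so $\VV_1$ is the variety of distributive lattices.

\begin{example}
Huhn's $n$-distributive law \cite{Huh} is
$x\wedge\bigvee_{i=0}^ny_i\leq\bigvee_{j=0}^n\bigl(x\wedge\bigvee_{i\neq j}y_i\bigr)$.
It holds in every crisp context with $n$ objects, because one of any $n+1$ extents is covered by the others. It fails in the subspace lattice of $\mathbb R^{n+1}$, and its left-hand side has join depth $1$. Hence, for every $n$, it fails in a fuzzy context with two objects.
\end{example}

\section{Complexity of checking consistency}\label{sec:complexity}

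\subsection{An upper bound for general TBoxes}

We first replace roles by $k\times k$ matrices. For $N\colon A\times A\to\HH$ and $f\in\HH^A$, put $(N^*f)(a)=\Sub(N(a,\cdot),f)$.

\begin{lemma}\label{lem:matrix}
A relation $R$ is $I$-compatible if and only if there is a matrix $N$ such that, for every $x$, $R(\cdot,x)=N^*I_x$ and this map is an extent. In that case $N^*$ sends extents to extents and, according to the type of the role,
\[
\val{\Box C}=N^*\val C
\qquad\text{or}\qquad
\Sub(\val{\Diamond C},z)=\Sub(\val C,N^*z)\ \text{ for all extents }z .
\]
\end{lemma}
\begin{proof}
The row $R(a,\cdot)$ is an intent exactly when it has the form $x\mapsto\Sub(N(a,\cdot),I_x)$ for some $N(a,\cdot)\in\HH^A$. This proves the equivalence. The maps $N^*$ and $\Sub(f,\cdot)$ commute with meets and with $\alpha\to(\cdot)$. The remaining claims therefore follow from \eqref{eq:extent} and the clauses for $\Box$ and $\Diamond$.
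\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $k$ and a fixed finite set of roles, $k$-consistency of knowledge bases with general TBoxes is in PSPACE. Every $k$-consistent knowledge base has a model with $k$ objects over a finite Heyting algebra.
\end{theorem}
\begin{proof}
We translate the problem into intuitionistic logic. Try each map from the object names to $A$ in turn. Introduce a $k$-vector of propositional variables $f_C$ for each subconcept $C$ of the input, a $k$-vector $f_y$ for each feature name $y$, and a $k\times k$ matrix $N_R$ for each role $R$.

Multiply matrices using $\vee$ and $\wedge$. Then $N^*M^*f=(NM)^*f$ in every Heyting algebra. The entries of products of the $N_R$ lie in a finitely generated free bounded distributive lattice, which is finite. So there is a constant $\ell$, depending only on $k$ and the number of roles, such that every product equals one with at most $\ell$ factors. A \emph{test} is a vector of formulas $N_{R_1}^*\cdots N_{R_i}^*f$, where $0\leq i\leq\ell$ and $f$ is some $f_C$ or $f_y$. There are linearly many tests, each of bounded size.

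Translate $a:C$, $y::C$, $I(a,y)$ and $R(a,y)$ as $f_C(a)$, $\Sub(f_C,f_y)$, $f_y(a)$ and $(N_R^*f_y)(a)$. Let $\Phi$ be the conjunction of the translated terms of the positive assertions, the equations $f_C=f_D$ for the TBox axioms $C\equiv D$, and the equations
\begin{align*}
f_{\bigwedge_iC_i}&=\textstyle\bigwedge_if_{C_i}, & \Sub(f_{\bigvee_iC_i},z)&=\textstyle\bigwedge_i\Sub(f_{C_i},z),\\
f_{\Box C}&=N_R^*f_C, & \Sub(f_{\Diamond C},z)&=\Sub(f_C,N_R^*z)
\end{align*}
for all subconcepts of the input and all tests $z$. Equations are read as componentwise biconditionals. The formula $\Phi$ has polynomial size. We claim that a model with the chosen naming exists if and only if $\Phi\to\psi$ is unprovable for the translated term $\psi$ of each negative assertion. By Section~\ref{ssec:known}, this gives the PSPACE bound.

Given a model, put $f_C=\val C$ and $f_y=I_y$, and take $N_R$ from Lemma~\ref{lem:matrix}. All tests evaluate to extents. So $\Phi=1$ by \eqref{eq:join} and that lemma, while every $\psi\neq1$.

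Conversely, take a finite countermodel for each $\Phi\to\psi$ as in Section~\ref{ssec:known}, and form their product. This gives a valuation in a finite algebra with $\Phi=1$ and every $\psi\neq1$. (If there are no negative assertions, give all variables the value $1$.) Use the values of the tests as columns. They are closed under each $N_R^*$, so Lemma~\ref{lem:matrix} supplies $I$-compatible relations. Interpret a primitive concept $p$ by $f_p$, and a name $y$ by the feature with column $f_y$.

Then $\val C=f_C$ by induction on $C$. For meets and boxes this is immediate. For joins and diamonds, $f_C$ is a column, hence an extent, and $\Phi$ says that it has the same intent as $\val C$. So we have a model.
\end{proof}

\subsection{Three or more objects}

The next reduction moves the goal of a sequent cyclically through the objects. Since no fresh object is available, each cycle ends at the object that stores the play so far.

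\begin{theorem}\label{thm:three}
For every $k\geq3$, $k$-consistency is PSPACE-hard for role-free ABoxes of the form $\{1\leq a:C,\ 1\not\leq a:D\}$ with empty TBox.
\end{theorem}
\begin{proof}
Take a quantified formula with $n$ rounds. Let $A=\mathbb Z/k$ and $m=nk$; all congruences are modulo $k$. We use primitive concepts $d_0,\dots,d_m,e_1,\dots,e_m$. For $1\leq i\leq m$, the \emph{joins of stage $i$} are
\[
\begin{array}{ll}
e_i\vee(d_i\wedge K_i) & \text{if } i<k,\\[2pt]
e_i\vee d_i & \text{if } i>k \text{ and } i\not\equiv0,\\[2pt]
e_i\vee(d_i\wedge p_j^\varepsilon\wedge q_j^0)\vee(d_i\wedge p_j^\varepsilon\wedge q_j^1)\quad(\varepsilon=0,1) & \text{if } i=jk .
\end{array}
\]
Here $K_c$, for $0\leq c<k$, is the meet of all joins of stages $i\equiv c+1$. This defines $K_{k-1},\dots,K_0$ in turn. Put
\begin{align*}
Z_i&=e_i\vee\bigvee_{s\not\equiv t}(d_s\wedge d_t)\vee(d_i\wedge Z_{i+1})\qquad(1\leq i<m),\\
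Z_m&=e_m\vee\bigvee_{s\not\equiv t}(d_s\wedge d_t)\vee\bigvee_\kappa(d_m\wedge V_\kappa).
\end{align*}
The concepts $C=d_0\wedge K_0$ and $D=Z_1$ have polynomial size. By Corollary~\ref{cor:equiv}, it suffices to show that $\emptyset+0{:}C\nvdash0:Z_1$ if and only if $\exists$ has a winning strategy.

\smallskip
\emph{From underivability to a strategy.} Put $a_0=0$ and $\Delta^0=\emptyset+0{:}C$. At the start of stage $i$ we have $\Delta^{i-1}\nvdash a_{i-1}:Z_i$, and $a_{i-1}$ holds the joins of stage $i$. Apply $(\dagger)$ to such a join; if $i=jk$, use the one given by the move $\varepsilon$ of $\forall$ in round $j$. We obtain a disjunct $F\neq e_i$ and an object $a_i$ such that $\Delta^i\nvdash a_i:Z_i$ for $\Delta^i=\Delta^{i-1}+a_i{:}F$. If $i=jk$, player $\exists$ answers with the value $\eta$ recorded in $F$.

The object $a_i$ holds $d_i$, so it differs from every $a_s$ with $s<i$ and $s\not\equiv i$. Thus $a_0,\dots,a_{k-1}$ exhaust $A$, and $a_i=a_{i\bmod k}$ at all later stages. In particular, $a_i$ holds $K_{i\bmod k}$. If $i<m$, then $(\ddagger)$ lets us start stage $i+1$. At the end, $a_m=a_0$ holds $d_m$ and the whole play. Since $\Delta^m\nvdash a_m:Z_m$, the play is won by $\exists$.

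\smallskip
\emph{From a strategy to underivability.} Fix a winning strategy. Let $\Gamma^0$ be the least state in which $0$ holds $C$ and each $c$ holds $K_c$. For a complete play following the strategy, put $\Gamma^h=\Gamma^{h-1}+h{:}F_h$. Here $F_h$ is the disjunct of stage $h$ other than $e_h$; for $h=jk$, it is the one recording round $j$. Thus $\Gamma^h$ depends only on the first $\lfloor h/k\rfloor$ rounds. In each such state $\Gamma$, the joins held by $c$ are exactly those of stages $i\equiv c+1$. The primitive concepts held by $c$ are some $d_i$ with $i\equiv c$ and, for $c=0$, the records so far. Lemma~\ref{lem:bool} gives two facts.
\begin{enumerate}
\item[(a)] If $c$ does not hold the primitive concept $r$, then $\Gamma\nvdash c:r$. Indeed, $U_r$ satisfies each join of stage $i$, through $e_i$ if $r\neq e_i$ and through another disjunct otherwise.
\item[(b)] If $i\neq h$ and $b\equiv h+1$, then $\Gamma+b{:}e_i\nvdash b:Z_h$. Take the valuation consisting of all records, all $d_s$ with $s\equiv b$, and all $e_s$ with $s\neq h$. It falsifies $Z_h$. It satisfies $e_i$ and $\Gamma_b$, because the joins held by $b$ have stages congruent to $h+2$, and $h+2\not\equiv h$ since $k\geq3$.
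\end{enumerate}
We prove the following by downward induction on $h=m,\dots,1$, for all plays following the strategy:
\[
(\mathrm A_h)\quad\Gamma^h\nvdash h:Z_h,
\qquad\qquad
(\mathrm B_h)\quad\Gamma^{h-1}\nvdash h-1:Z_h .
\]

For $(\mathrm A_h)$, apply Lemma~\ref{lem:crit} with $O=\{h\}$. Fact (a) deals with the disjuncts $e_h$ and $d_s\wedge d_t$. If $h=m$, it also deals with each $d_m\wedge V_\kappa$, because the play is won. If $h<m$, then $(\mathrm B_{h+1})$ deals with $d_h\wedge Z_{h+1}$. The object $h$ holds no join of stage $h$, so (b) gives condition (ii).

For $(\mathrm B_h)$, apply Lemma~\ref{lem:crit} with $O=\{h-1\}$. This object holds neither $e_h$ nor $d_h$, nor both members of a pair $d_s,d_t$ with $s\not\equiv t$. So (a) gives condition (i). Fact (b) gives (ii) for joins of stages other than $h$. For a join of stage $h$, use $(\mathrm A_h)$. If $h=jk$, use it for a play with the same first $j-1$ rounds in which $\forall$ next chooses the $\varepsilon$ of that join.

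Finally, $(\mathrm B_1)$ and weakening give $\emptyset+0{:}C\nvdash0:Z_1$.
\end{proof}

\subsection{Two objects}

In this subsection, $A=\{a,b\}$. The next lemma shows that, once a goal is derivable for one object, the other object behaves classically with respect to that goal.

\begin{lemma}\label{lem:collapse}
If $\Gamma\vdash b:D$ and $\Gamma_a\models D$, then $\Gamma\vdash a:D$.
\end{lemma}
\begin{proof}
We use induction on the number of subconcepts of members of $\Gamma_a$ that are not in $\Gamma_a$. If some join in $\Gamma_a$ has no disjunct in $\Gamma_a$, apply $(\vee_L)$ to it. The premises for $b$ hold by weakening, and those for $a$ by the induction hypothesis. Otherwise, the primitive concepts in $\Gamma_a$ form a valuation that satisfies $\Gamma_a$, and hence $D$. Then (Ax), $(\wedge)$ and $(\vee_R)$ derive $\Gamma\vdash a:D$.
\end{proof}

Call $D$ \emph{open at $\Gamma$} if $\Gamma\nvdash a:D$ and $\Gamma\nvdash b:D$. By Lemmas~\ref{lem:bool} and~\ref{lem:collapse}, for either object $c$,
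\begin{equation}\label{eq:open}
\Gamma\nvdash c:D\iff\Gamma_c\not\models D\ \text{ or $D$ is open at }\Gamma .
\end{equation}

\begin{lemma}\label{lem:np}
With two objects, underivability of sequents is in NP.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of subconcepts of the input. By \eqref{eq:open}, it suffices to certify openness. We claim that $D$ is open at $\Gamma$ if and only if one of the following holds.
\begin{enumerate}
\item $\Gamma_a\not\models D$ and $\Gamma_b\not\models D$.
\item $D$ is a meet, and one of its conjuncts is open at $\Gamma$.
\item $D$ is a join, and there is a state $\Delta\supseteq\Gamma$ over $\Sigma$ with two properties. First, all disjuncts of $D$ are open at $\Delta$. Second, each join in $\Delta_a\cup\Delta_b$ has a disjunct $C$ such that $C\in\Delta_a\cup\Delta_b$ or $\Delta_c\cup\{C\}\not\models D$ for some $c$.
\end{enumerate}
Conditions 1 and 2 are clearly sufficient. Condition 3 is sufficient by Lemma~\ref{lem:bool}, Lemma~\ref{lem:crit} with $O=A$, and weakening.

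Conversely, let $D$ be open and suppose that 1 fails, say $\Gamma_a\models D$. By Lemma~\ref{lem:bool}, $D$ is not primitive. If $D$ is a meet, then $\Gamma\nvdash a:E$ for some conjunct $E$. Since $\Gamma_a\models E$, this conjunct is open by \eqref{eq:open}.

If $D$ is a join, take a maximal $\Delta\supseteq\Gamma$ over $\Sigma$ with $\Delta\nvdash a:D$. By \eqref{eq:open}, $D$ is open at $\Delta$, and hence so are its disjuncts. For a join in $\Delta_a\cup\Delta_b$, $(\dagger)$ gives a disjunct $C$ and an object $c$ with $\Delta+c{:}C\nvdash c:D$. By \eqref{eq:open}, either $\Delta_c\cup\{C\}\not\models D$, or $D$ is open at $\Delta+c{:}C$. In the latter case, $C\in\Delta_c$ by maximality. This proves the claim.

The recursion in the claim visits each occurrence of a subconcept of $D$ at most once. At each visit, it guesses at most one state and polynomially many valuations.
\end{proof}

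\begin{theorem}\label{thm:two}
The problem of $2$-consistency is
\begin{enumerate}
\item NP-complete for role-free ABoxes with empty TBox;
\item PSPACE-complete for role-free knowledge bases with acyclic TBoxes;
\item PSPACE-complete for ABoxes with one $\Box$-role and empty TBox.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in 2 and 3 are given by Theorem~\ref{thm:upper}. The lower bound in 3 is proved in Appendix~\ref{app:box}.

\smallskip
\emph{Upper bound in 1.} Guess a map from the object names to $A$. For each feature name $y$, let $G_y$ be the join of a fresh primitive concept $r_y$ and all $C$ such that $1\leq y::C$ is asserted. Let $\Gamma$ be the least state in which $c$ holds $C$ whenever $1\leq c:C$ is asserted, and holds $G_y$ whenever $1\leq I(c,y)$ is asserted. We check that
\begin{itemize}
\item $\Gamma\nvdash c:C$ for each assertion $1\not\leq c:C$;
\item $\Gamma\nvdash c:G_y$ for each assertion $1\not\leq I(c,y)$;
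\item for each assertion $1\not\leq y::C$, there is an object $c$ with $\Gamma+c{:}C\nvdash c:G_y$.
\end{itemize}
These checks are in NP by Lemma~\ref{lem:np}. Given a model, interpret $r_y$ by $I_y$. Then $\val{G_y}=I_y$ and $\val\Gamma=1$, so the checks succeed by Theorem~\ref{thm:sound}. Conversely, suppose that they succeed. Take the canonical interpretation for $\Gamma$, with $\Sigma$ containing all concepts involved, and interpret $y$ by a new feature with column $\val{G_y}$. By Theorem~\ref{thm:complete}, this is a model.

\smallskip
\emph{Lower bounds in 1 and 2.} Restrict the moves of $\forall$ to a set $E$, which is either $\{0\}$ or $\{0,1\}$. Deciding whether $\exists$ wins is NP-hard in the first case and PSPACE-hard in the second. With primitive concepts $d,u,v,e_1,\dots,e_n$, put
\[
M=d\wedge(u\vee v),\qquad
J_j=e_j\vee\bigvee_{\varepsilon,\eta\in\{0,1\}}(M\wedge p_j^\varepsilon\wedge q_j^\eta),\qquad
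C=M\wedge\bigwedge_jJ_j ,
\]
\[
Z_j^\varepsilon=(d\wedge u)\vee(d\wedge v)\vee e_j\vee p_j^{1-\varepsilon}\vee\bigvee_{\varepsilon'\in E}(d\wedge Z_{j+1}^{\varepsilon'}).
\]
For $j=n$, replace the last group of disjuncts by $\bigvee_\kappa(d\wedge V_\kappa)$. Define $Z_0$ by the same formula with $j=0$, omitting $e_j$ and $p_j^{1-\varepsilon}$.

For a play $\sigma$ of $j$ rounds, let $Z_\sigma$ be $Z_j^\varepsilon$, where $\varepsilon$ is the last move of $\forall$; for the empty play, let it be $Z_0$. Let $\Gamma^\sigma$ be the least state in which $a$ holds $C$ and the disjuncts of $J_1,\dots,J_j$ that record $\sigma$. In this state $b$ holds nothing. We show by downward induction on $j$ that
\[
\Gamma^\sigma\nvdash a:Z_\sigma\iff\exists\text{ wins from }\sigma .
\]

Suppose that $\forall$ wins from $\sigma$. If $j=n$, then some $d\wedge V_\kappa$ is derivable at $a$. Otherwise, let $\varepsilon$ be a winning move. It suffices to derive $\Gamma^\sigma\vdash a:Z_{j+1}^\varepsilon$, which we do by applying $(\vee_L)$ to $J_{j+1}$. The premises that add $e_{j+1}$ or $p_{j+1}^{1-\varepsilon}$ are immediate. The other premises for $a$ hold by the induction hypothesis. In the other premises for $b$, both objects hold $d$ and $b$ holds $u\vee v$. We derive them by applying $(\vee_L)$ to $u\vee v$.

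Suppose that $\exists$ wins from $\sigma$. We apply Lemma~\ref{lem:crit} with $O=\{a\}$. If $a$ does not hold a primitive concept $r$, then $U_r$ satisfies $\Gamma^\sigma_a$, so $\Gamma^\sigma\nvdash a:r$. This deals with all disjuncts of $Z_\sigma$ except the $d\wedge Z_{j+1}^{\varepsilon'}$. For these, extend $\sigma$ by $\varepsilon'$ and a winning answer, and use the induction hypothesis and weakening. As for (ii), if $j\geq1$, then $a$ holds a disjunct of $J_j$. For $u\vee v$, give $u$ to $b$; for $J_i$ with $i\neq j$, give $e_i$ to $b$. The valuations $\{u\}$ and $\{e_i\}$ falsify $Z_\sigma$, so Lemma~\ref{lem:bool} applies.

Thus $\{1\leq a:C,\ 1\not\leq a:Z_0\}$ is $2$-consistent if and only if $\exists$ wins. If $E=\{0\}$, this ABox has polynomial size. If $E=\{0,1\}$, we obtain polynomial size by naming the $Z_j^\varepsilon$ in an acyclic TBox.
\end{proof}

The role-free reductions above use ABoxes of the form in Corollary~\ref{cor:equiv}. They therefore have the following consequence for lattices.

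\begin{corollary}
For each $k\geq3$, the equational theory of $\VV_k$ is PSPACE-complete. The equational theory of $\VV_2$ is coNP-complete when terms are written as trees, and PSPACE-complete when they are written as circuits.
\end{corollary}

\section{Conclusions and future directions}\label{sec:conclusion}

We have shown that no Heyting algebra allows a constant number of objects to refute all invalid role-free inclusions, and that join depth gives the exact worst-case number. For assertions with threshold $1$, we have also determined the cost of asking for a model with $k\geq2$ objects in the four settings listed in the introduction. Several questions remain.

\emph{Roles and thresholds.} Theorem~\ref{thm:depth} concerns role-free concepts. We do not know the corresponding bound for concepts with modal operators. We have also not treated thresholds other than $1$, nor determined the exact complexity of two-object ABoxes that use only $\Diamond$-roles.

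\emph{Axiomatizing the hierarchy.} The laws in Theorem~\ref{thm:depth} separate the varieties $\VV_k$, but we do not claim that they define them. Is $\VV_k$ finitely based for some $k\geq2$?

\emph{Other algebras of degrees.} Theorem~\ref{thm:upper} uses the idempotence of conjunction to bound the number of matrix products. It would be interesting to know what replaces it over general residuated lattices.

\appendix
\section{Proof of the lower bound in Theorem~\ref{thm:two}(3)}\label{app:box}

Take a quantified formula with $n$ rounds, and primitive concepts $g$ and $d_j,e_j$ for $1\leq j\leq n$. Put
\[
J_j^\varepsilon=e_j\vee\bigvee_\eta(d_j\wedge p_j^\varepsilon\wedge q_j^\eta\wedge\Box g),
\qquad
C=g\wedge\bigwedge_{j,\varepsilon}J_j^\varepsilon,
\]
\[
Z_j=e_j\vee\bigvee_i(g\wedge d_i)\vee(d_j\wedge\Box Z_{j+1})\quad(j<n),
\qquad
Z_n=e_n\vee\bigvee_i(g\wedge d_i)\vee\bigvee_\kappa(d_n\wedge V_\kappa).
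\]
These concepts have polynomial size. We show that $\{1\leq a:C,\ 1\not\leq a:Z_1\}$ is $2$-consistent if and only if $\exists$ wins.

\paragraph{If $\forall$ wins, there is no model.}
Take an interpretation with objects $a,b$ and $\val C(a)=1$, and let $N$ be the matrix given by Lemma~\ref{lem:matrix}. For a play $\sigma$ of $j$ rounds, let $\gamma_\sigma$ be the meet of the degrees at $b$ of $d_1,\dots,d_j$ and the members of $\sigma$. We prove by downward induction on $j<n$ that $\gamma_\sigma\leq\val{Z_{j+1}}(a)$ whenever $\forall$ wins from $\sigma$. For the empty play, this gives $\val{Z_1}(a)=1$.

Let $\varepsilon$ be a winning move. Since $\val{J_{j+1}^\varepsilon}(a)=1$, by \eqref{eq:join} it suffices to show that
\[
\gamma_\sigma\wedge\val F(c)\leq\val{Z_{j+1}}(c)
\]
for every disjunct $F$ of $J_{j+1}^\varepsilon$ and both objects $c$. This is clear for $F=e_{j+1}$. For the other disjuncts, it holds at $c=a$ because $\val g(a)=1$.

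At $c=b$, the left-hand side is $\beta=\gamma_{\sigma'}\wedge\val{\Box g}(b)$, where $\sigma'$ extends $\sigma$ by the round recorded in $F$. If $j+1=n$, then $\beta\leq\val{d_n\wedge V_\kappa}(b)$ for some $\kappa$. Otherwise, $\beta\leq\val{Z_{j+2}}(a)$ by the induction hypothesis, and
\[
\beta\wedge N(b,b)\leq\val{g\wedge d_{j+1}}(b)\leq\val{Z_{j+2}}(b).
\]
Hence $\beta\leq\val{d_{j+1}\wedge\Box Z_{j+2}}(b)$, as required.

\paragraph{If $\exists$ wins, there is a model.}
Let $P$ be the set of primitive concepts used. At a pair $w=(T_a,T_b)$ of subsets of $P$, evaluate concepts at each object $c$ classically from $T_c$. Declare $\Box F$ always true at $a$, and true at $b$ exactly when $F$ is true at $a$. Let $W$, ordered componentwise, consist of all pairs at which $C$ is true at $a$, together with the pairs
\[
w_\sigma=\bigl(\{g,e_1,\dots,e_j\},\ \{d_1,\dots,d_j\}\cup\sigma\bigr)
\]
for the plays $\sigma$ of $j\geq0$ rounds that follow a fixed winning strategy. Let $\HH$ be the algebra of up-sets of $W$, and let $\widehat F(c)$ be the up-set of pairs at which $F$ is true at $c$.

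Put $N(b,a)=1$ and let the other entries of $N$ be $0$. Then $N^*\widehat F=\widehat{\Box F}$, and $N^*N^*$ is constantly $1$. As columns take the constant $1$ and the maps $\widehat F$ and $N^*\widehat F$, where $F$ is a member of $P$ or one of the $Z_l$. These columns are closed under $N^*$, so $N$ defines an $I$-compatible role. Interpret $r\in P$ by $\widehat r$. Then $\val F=\widehat F$ for each disjunct $F$ of each $J_i^\varepsilon$, and $\val{Z_l}=\widehat{Z_l}$ by downward induction on $l$. In particular, $\val g(a)=1$ and $w_\emptyset\notin\val{Z_1}(a)$.

It remains to prove $\val J(a)=1$ for each $J=J_i^\varepsilon$. We have $\widehat J\leq\val J$. So, by \eqref{eq:extent}, it suffices to find, for every column $z$ and every $w\notin z(a)$, an object $c$ and a pair $w'\geq w$ in $\widehat J(c)\setminus z(c)$. If $w\in\widehat J(a)$, take $c=a$ and $w'=w$. Otherwise $w=w_\sigma=(T_a,T_b)$ for a play of $j<i$ rounds. The constant column and the columns $N^*\widehat F$ have value $1$ at $a$, and $w\in\widehat{Z_l}(a)$ for $l\leq j$. So three cases remain.
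\begin{enumerate}
\item $z=\widehat r$ with $r\notin T_a$. Take $c=a$ and $w'=(P\setminus\{r\},P)$. This pair is in $W$ because $r\neq g$.
\item $z=\widehat{Z_l}$ with $l>j$ and $l\neq i$. Take $c=b$ and $w'=(P,T_b\cup\{e_i\})$. The second component contains none of $e_l$, $g$ and $d_l$.
\item $z=\widehat{Z_i}$. Extend $\sigma$, following the strategy, to a play $\sigma'$ of $i$ rounds in which the last move of $\forall$ is $\varepsilon$. Take $c=b$ and $w'=w_{\sigma'}$. Then $J$ is true at $b$, while $e_i$ and $g$ are false there. If $i<n$, then $Z_{i+1}$ is false at $a$, so $\Box Z_{i+1}$ is false at $b$. If $i=n$, every $V_\kappa$ is false at $b$ because the play is won. Hence $Z_i$ is false at $b$.
\end{enumerate}
Thus $\val C(a)=1$ and $\val{Z_1}(a)\neq1$. \qed

\end{document}
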